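\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Blahut-Arimoto Approximation Scheme for Action-Dependent Source Coding with Bounded-Leakage Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known Blahut-Arimoto algorithm for source coding with action-dependent side information uses $q^{|\mathcal Y|}$ Shannon strategies per action, where $q$ is the number of reconstruction letters and $\mathcal Y$ is the side information alphabet. This paper replaces $|\mathcal Y|$ in the exponent by a quantity that does not depend on the alphabet sizes. Let all alphabets have at most $n$ letters, let distortions and costs lie in $[0,1]$, and let $\log\Lambda$, with $\Lambda\ge3$, bound the maximal leakage of the side information channels. For distortion and cost multipliers $s\ge1$ and $m\ge0$, a randomized algorithm finds a test channel whose Lagrangian is within $\varepsilon\le 1$ of the optimum in $\poly(n,m)\,q^{O(\Lambda s\log\Lambda/\varepsilon)}$ operations. A deterministic version needs $\poly(m)\,n^{O(\kappa)}$ operations, where $\kappa=\Lambda s\min\{s,\log\Lambda\}/\varepsilon$. Under the randomized Gap Exponential Time Hypothesis, and for large $\Lambda$ and small $\varepsilon$, the exponent $\kappa$ is optimal up to a constant factor, even for the Wyner-Ziv problem. For fixed multipliers, a polynomial-time approximation scheme also exists when only the Shannon capacities of the channels are bounded.
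\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} source coding with action-dependent side information, the decoder pays for actions that determine what it observes about the source. Permuter and Weissman \cite{pw} characterized the rate-distortion-cost function of this problem. Trillingsgaard, Simeone, Popovski and Larsen \cite{tspl} gave a Blahut-Arimoto (BA) algorithm for it and proved convergence for each pair of Lagrange multipliers. Their algorithm has three nested loops, and no convergence rate is given. More seriously, it works with all Shannon strategies, whose number is exponential in the size of the side information alphabet $\mathcal Y$. Cardinality bounds show that few strategies are needed, but do not say which.

The same obstacle is present in the Wyner-Ziv problem, which is the case of a single action. It affects both the BA algorithm of \cite{dyw} and the geometric program of \cite{sbp}. The strongest result of which we are aware is due to Yuan, Guo, Huang and Jin \cite{yuan}. They prove an $O(1/i)$ error after $i$ iterations, and they prune strategies numerically and in special cases, but in general they start from the full set. Neural methods \cite{obe} avoid the enumeration and carry no guarantee of global optimality.

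Our first contribution is an algorithm that generates a polynomially long list of strategies and runs a closed-form BA iteration on it. Suppose that the alphabets have at most $n$ letters, that distortions and costs lie in $[0,1]$, and that the side information channels have maximal leakage at most $\log\Lambda$, with $\Lambda\ge 3$. For a distortion multiplier $s\ge1$ and an error $\varepsilon\le1$ in the Lagrangian, the exponent $|\mathcal Y|$ in the running time becomes $O(\Lambda s\log\Lambda/\varepsilon)$. The time is thus polynomial for fixed multipliers, $\Lambda$ and $\varepsilon$, however large the alphabets are. We also treat prescribed positive distortion and cost levels, and channels of bounded Shannon capacity.

Our second contribution is a conditional converse. The deterministic version of the algorithm takes $n^{O(\kappa)}$ operations for a fixed cost multiplier, where $\kappa=\Lambda s\min\{s,\log\Lambda\}/\varepsilon$. Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), we show that this exponent has the right order simultaneously in $\Lambda$, $s$ and $\varepsilon$, provided that $\Lambda$ is large and $\varepsilon$ is small.

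Several of our tools are borrowed. Enumerating the labels of a small sample goes back to \cite{akk}, and sparse approximation of distributions is used for games and signaling in \cite{lmm,cheng}. Approximation of Gibbs free energies, with matching Gap-ETH bounds, is studied for Ising models in \cite{jkr}. Generating a support on demand is used for channel capacity in \cite{hm}, and our multipliers are updated by online gradient ascent \cite{zink}. The converse groups Boolean variables into large labels, as in \cite{aim}. For NP-hardness of the related information bottleneck problem, see \cite{bv}. The main new step is the inequality \eqref{eq:key}, by which the leakage limits how much the distortion of an optimal strategy can fluctuate with the side information.

Section~\ref{sec:bg} recalls the problem, and Section~\ref{sec:alg} develops the algorithm. The converse is stated in Section~\ref{sec:lb}, and Section~\ref{sec:ex} gives examples. The longer proofs are in the appendices.

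\subsection{Notation}
Logarithms are natural, $H_b$ is the binary entropy function, and $[1,N]=\{1,\dots,N\}$. For a channel $W$ and an input probability mass function (pmf) $\mu$, the output pmf is $\mu W$. For a function $g$ of the output, $(Wg)(x)=\sum_yW(y|x)g(y)$, where terms with $W(y|x)=0$ are omitted. The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. Constants in $O(\cdot)$ and $\poly(\cdot)$ are absolute. We count an arithmetic operation, a comparison, an evaluation of $\exp$ or $\log$, or a uniform random draw as one operation.

\section{Background}\label{sec:bg}

\subsection{System Model}
A memoryless source on $\mathcal X$ has pmf $p>0$. An encoder describes a block of source letters by a message, from which the decoder selects one action in $\mathcal A$ for each letter. Action $a$ costs $\Delta(a)$ and produces side information in $\mathcal Y$ through the channel $W_a(y|x)$. The decoder then reconstructs the block in $\hat{\mathcal X}$, with distortion measure $d$. The least rate compatible with average distortion $D$ and average cost $C$ is $R(D,C)$.

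All four alphabets have at most $n$ letters, and $q=|\hat{\mathcal X}|\ge2$. We scale $d$ and $\Delta$ to take values in $[0,1]$. As in \cite{tspl}, some action has zero cost, and every source letter has a reconstruction with zero distortion.

\subsection{Rate-Distortion-Cost Function}
A \emph{Shannon strategy} is a pair $(a,t)$ with $a\in\mathcal A$ and $t:\mathcal Y\to\hat{\mathcal X}$. A \emph{test channel} is a conditional pmf $P(u|x)$ on a finite set, each element $u$ of which carries a strategy $(a_u,t_u)$. It induces the joint pmf $p(x)P(u|x)W_{a_u}(y|x)$, the action $A=a_U$ and the reconstruction $\hat X=t_U(Y)$.

\begin{lemma}[{\cite[Theorem 1]{pw}, \cite[Proposition 1]{tspl}}]
$R(D,C)$ is the minimum of the rate $I(X;A)+I(X;U|Y,A)$ over test channels with $\E\,d(X,\hat X)\le D$ and $\E\,\Delta(A)\le C$.
\end{lemma}

For multipliers $s,m\ge0$, define
\begin{equation}
J(P)=I(X;A)+I(X;U|Y,A)+s\,\E\,d(X,\hat X)+m\,\E\,\Delta(A),\qquad L(s,m)=\min_PJ(P).
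\end{equation}
This is the minimization solved in \cite[Proposition 4]{tspl}, where the multipliers have the opposite sign. A constant $U$ shows that $0\le L\le s$. We assume $s\ge1$, since a smaller multiplier can be absorbed into $d$. The Markov chain $U-(X,A)-Y$ gives two expressions for the rate:
\begin{align}
I(X;A)+I(X;U|Y,A)&=H(A)+H(U|Y,A)-H(U|X)\label{eq:r1}\\
&=H(X)-H(X|U)+H(Y|U)-H(Y|A).\label{eq:r2}
\end{align}

\subsection{Maximal Leakage}
Let $\omega_a(y)=\max_xW_a(y|x)$ and $\Lambda_a=\sum_y\omega_a(y)$. Then $\log\Lambda_a$ is the maximal leakage of $W_a$ \cite{iwk}, and $1\le\Lambda_a\le\min\{|\mathcal X|,|\mathcal Y|\}$. Throughout, $\varepsilon\in(0,1]$, $\Lambda\ge\max\{3,\max_a\Lambda_a\}$, and
\begin{equation}
\sigma=\min\{s,\log\Lambda\}\ge1,\qquad \kappa=\Lambda s\sigma/\varepsilon .
\end{equation}

\section{Computation of the Rate-Distortion-Cost Function}\label{sec:alg}
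We first solve the problem on a given list of strategies. We then reduce the construction of a good list to a maximization over posterior pmfs, and finally solve that maximization by sampling.

\subsection{Shannon Strategies}
Fix a list $(a_j,t_j)$, $j\in[1,N]$, with repetitions allowed. Starting from $P^{(0)}(j|x)=1/N$, iterate
\begin{equation}\label{eq:ba}
P^{(i+1)}(j|x)\propto P^{(i)}_A(a_j)\exp\Big\{\sum_yW_{a_j}(y|x)\big[\log P^{(i)}_{U|Y,A}(j|y,a_j)-s\,d(x,t_j(y))\big]-m\Delta(a_j)\Big\}.
\end{equation}
The next lemma adapts the classical argument of Arimoto \cite{arimoto}, used with side information in \cite{yuan}. It shows that the inner loops of \cite{tspl} can be dispensed with.

\begin{lemma}\label{lem:ba}
For every test channel $P$ on the list and every $i\ge1$, we have $J(P^{(i)})\le J(P)+(\log N)/i$.
\end{lemma}
\begin{proof}
For $P'>0$, let
\[
F(P,P')=\E_P\Big[\log\frac{P(U|X)}{P'_A(A)P'_{U|Y,A}(U|Y,A)}+s\,d(X,\hat X)+m\Delta(A)\Big],
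\]
and let $\KL(P\|P')$ be the conditional divergence averaged over $p$. By \eqref{eq:r1}, $F(P,P')-J(P)$ is the divergence between the pmfs of $A$ plus the conditional divergence between the pmfs of $U$ given $(Y,A)$. The chain rule and data processing place this sum in $[0,\KL(P\|P')]$. By \eqref{eq:ba}, $F(P,P^{(i)})=F(P^{(i+1)},P^{(i)})+\KL(P\|P^{(i+1)})$. Hence
\[
J(P^{(i+1)})\le J(P)+\KL(P\|P^{(i)})-\KL(P\|P^{(i+1)}).
\]
The choice $P=P^{(i)}$ shows that $J(P^{(i)})$ is non-increasing. Summing over $i$ and using $\KL(P\|P^{(0)})\le\log N$ completes the proof.
\end{proof}

\subsection{Generation of the Strategies}
For a pmf $\mu$ on $\mathcal X$ and a vector $v\in\mathbb R^{\mathcal X}$, define
\begin{align}
B_a(\mu)&=\sum_y\min_{\hat x}\sum_x\mu(x)W_a(y|x)d(x,\hat x),\label{eq:B}\\
f_a(\mu;v)&=\ip v\mu+H(\mu)-H(\mu W_a)-sB_a(\mu).
\end{align}
Both take $\poly(n)$ operations to evaluate. In each round, Algorithm~\ref{alg:main} selects an action and a posterior by maximizing $f_a$. The vector $\lambda_j$ steers the average posterior toward $p$, while $r_j$ accounts for the term $H(Y|A)$ in \eqref{eq:r2}.

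\begin{algorithm}[t]
\caption{BA Algorithm with Strategy Generation}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{input}: $s\ge1$, $m\ge0$, $\varepsilon\in(0,1]$.
\STATE \textbf{initialize}: $\eta=\varepsilon/5$, $N=\lceil((n+s+m)/\eta)^8\rceil$, $\lambda_1=0$.
\FOR{$j=1,\dots,N$}
\STATE For each $a$, form the pmf $r_j(y|a)\propto1+\sum_{i<j:\,a_i=a}(\mu_iW_a)(y)$ on $\mathcal Y$.
\STATE For each $a$, set $v_{j,a}=\lambda_j-W_a\log r_j(\cdot|a)$ and apply Algorithm~\ref{alg:sub} to $f_a(\cdot;v_{j,a})$.
\STATE Among the returned pairs $(a,\mu)$, let $(a_j,\mu_j)$ maximize $f_a(\mu;v_{j,a})-m\Delta(a)$.
\STATE Let $t_j(y)$ attain the minima in \eqref{eq:B} for $(a_j,\mu_j)$, and set $\lambda_{j+1}=\lambda_j+\eta(p-\mu_j)$.
\ENDFOR
\STATE \textbf{output}: the iterates \eqref{eq:ba} on the list $(a_j,t_j)$, $j\in[1,N]$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:list}
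Suppose that every call to Algorithm~\ref{alg:sub} maximizes its objective to within $2\eta$. Then some test channel $P$ on the generated list has $J(P)\le L(s,m)+\varepsilon$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:list}.
\end{proof}

\subsection{Maximizing $f_a$ over $\mu$}
The function $f_a$ is not concave in general. Fix $a$ and $v$, write $W,\omega,f$ for $W_a,\omega_a,f_a(\cdot;v)$, and discard the outputs with $\omega(y)=0$. Let $f^*=\max_\mu f(\mu)$. For a map $t:\mathcal Y\to\hat{\mathcal X}$ and a pmf $Q$ on $\mathcal Y$, put
\[
d_t(x)=\sum_yW(y|x)d(x,t(y)),\qquad G_{t,Q}(x)=\frac{\exp\{v(x)+(W\log Q)(x)-s\,d_t(x)\}}{Z(t,Q)},
\]
where $Z(t,Q)$ makes $G_{t,Q}$ a pmf. Since $B_a(\mu)\le\ip{d_t}\mu$ and $-H(\mu W)\ge\ip{W\log Q}\mu$,
\begin{equation}\label{eq:gibbs}
f(\mu)\ge\ip{v+W\log Q-s\,d_t}\mu+H(\mu)=\log Z(t,Q)-\KL(\mu\|G_{t,Q}).
\end{equation}
In particular, $\log Z(t,Q)\le f^*$. Algorithm~\ref{alg:sub} first guesses a nearly optimal $Q$. It then approximates the best $G_{t,Q}$ from the values of $t$ at only $k$ outputs.

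\begin{algorithm}[t]
\caption{Maximization of $f$ over $\mu$}\label{alg:sub}
\begin{algorithmic}
\STATE \textbf{parameters}: $\ell=\lceil2\Lambda/\eta\rceil$, $K=\lceil200s\sigma/\eta\rceil$, $k=\lceil2\Lambda K\rceil$.
\FOR{$\lceil4(\Lambda e^s)^\ell\log(100nN)\rceil$ independent trials}
\STATE Draw $x_1,\dots,x_\ell$ independently from $\nu(x)\propto\exp\{v(x)+(W\log\omega)(x)\}$.
\STATE Set $Q(y)=\big(\omega(y)+\sum_{i=1}^\ell W(y|x_i)\big)/(\Lambda_a+\ell)$.
\STATE Draw $k$ independent pairs $(y_i,z_i)$, with $y_i\sim\omega/\Lambda_a$ and $z_i$ uniform on $(0,\omega(y_i)]$.
\STATE Say that $x$ \emph{accepts} $i$ if $z_i\le W(y_i|x)$.
\FORALL{labels $(\hat x_1,\dots,\hat x_k)\in\hat{\mathcal X}^k$}
\STATE Let $\hat d(x)$ be the average of $d(x,\hat x_i)$ over the first $K$ indices that $x$ accepts, or $+\infty$ if there are fewer than $K$.
\STATE Unless $\hat d\equiv+\infty$, form the candidate $\hat\mu(x)\propto\exp\{v(x)+(W\log Q)(x)-s\hat d(x)\}$.
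\ENDFOR
\ENDFOR
\STATE \textbf{output}: the candidate with the largest $f(\hat\mu)$, or any pmf if there is none.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:Q}
In each trial, $\max_t\log Z(t,Q)\ge f^*-\eta$ with probability at least $\frac12(\Lambda e^s)^{-\ell}$.
\end{lemma}
\begin{proof}
Let $\mu^*$ maximize $f$, let $t^*$ attain the minima in \eqref{eq:B} for $\mu^*$, and let $Q^*=\mu^*W$. For this triple the inequality in \eqref{eq:gibbs} is an equality. Therefore $\log Z(t^*,Q^*)=f^*$ and $\mu^*=G_{t^*,Q^*}$. Now $Q^*\le\omega$, $d_{t^*}\ge0$, and
\[
Z(t^*,Q^*)\ge Z(t^*,\omega/\Lambda_a)\ge(\Lambda e^s)^{-1}\sum_x\exp\{v(x)+(W\log\omega)(x)\}.
\]
It follows that $\mu^*\le\Lambda e^s\nu$ pointwise. It thus suffices to prove a probability of at least $1/2$ when the $x_i$ are drawn from $\mu^*$.

We use the exchangeability argument familiar from Laplace's estimator. With one further independent draw $x_0\sim\mu^*$, and with $0/0=0$,
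\[
\E\frac{Q^*(y)}{\omega(y)+\sum_{i=1}^\ell W(y|x_i)}\le\E\frac{W(y|x_0)}{\sum_{i=0}^\ell W(y|x_i)}\le\frac1{\ell+1}.
\]
Jensen's inequality gives $\E\,\KL(Q^*\|Q)\le\log\frac{\Lambda_a+\ell}{\ell+1}\le\eta/2$. By Markov's inequality, $\KL(Q^*\|Q)\le\eta$ with probability at least $1/2$. Finally, the identity in \eqref{eq:gibbs} at $\mu^*$ gives $\log Z(t^*,Q)\ge f^*-\KL(Q^*\|Q)$.
\end{proof}

\begin{lemma}\label{lem:t}
Fix $Q>0$ and let $t$ maximize $Z(\cdot,Q)$. With probability at least $1/2$ over the pairs $(y_i,z_i)$, the labels $\hat x_i=t(y_i)$ give a candidate with $\KL(\hat\mu\|G_{t,Q})\le\eta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:t}.
\end{proof}

Our main result now follows.

\begin{proposition}\label{prop:main}
Let $s\ge1$, $m\ge0$ and $\varepsilon\in(0,1]$. With probability at least $0.99$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
L(s,m)\le J(P^{(i)})\le L(s,m)+\varepsilon+\frac{\log N}{i}\qquad\text{for all }i\ge1.
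\end{equation}
Each iteration takes $\poly(n,s,m,1/\varepsilon)$ operations, and generating the list takes
\begin{equation}\label{eq:time}
\poly(n,m)\,\Lambda^{O(\Lambda/\varepsilon)}q^{O(\kappa)}\le\poly(n,m)\,q^{O(\Lambda s\log\Lambda/\varepsilon)}
\end{equation}
operations. A deterministic version always satisfies \eqref{eq:main} and generates its list in $\poly(m)\,n^{O(\kappa)}$ operations.
\end{proposition}
\begin{proof}
By \eqref{eq:gibbs} and Lemmas~\ref{lem:Q} and~\ref{lem:t}, a trial produces a candidate with $f(\hat\mu)\ge f^*-2\eta$ with probability at least $\frac14(\Lambda e^s)^{-\ell}$. Each of the at most $nN$ calls therefore fails with conditional probability at most $1/(100nN)$. If none fails, Proposition~\ref{prop:list} and Lemma~\ref{lem:ba} give \eqref{eq:main}.

A trial takes $q^k\poly(n,k)$ operations, with $k=O(\kappa)$ and $\ell=O(\Lambda/\varepsilon)$. The factor $e^{s\ell}$ and all polynomials in $s$, $1/\varepsilon$ and $k$ are at most $q^{O(\kappa)}$. This proves \eqref{eq:time}.

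For the deterministic version, note that rounding $z_i$ up to the nearest of the values $W(y_i|x)$, $x\in\mathcal X$, changes no acceptance. We may thus replace the trials by an enumeration of at most $n^{\ell+3k}$ choices of letters $x_i$, outputs $y_i$, thresholds $z_i$ and labels $\hat x_i$. A successful trial has positive probability, so one of these choices succeeds.
\end{proof}

\subsection{Prescribed Constraints and Bounded Capacity}
The multipliers need not be known in advance.

\begin{proposition}\label{prop:DC}
Let $D,C,\varepsilon\in(0,1]$. A test channel with distortion at most $D$, cost at most $C$ and rate at most $R(D,C)+\varepsilon$ can be found, with probability at least $0.99$, in $\poly(n,1/C)\,q^{O(\Lambda\log\Lambda\,\log q/(D\varepsilon))}$ operations.
\end{proposition}
\begin{proof}
Take a grid of spacing $\varepsilon/4$ that contains the origin in the box $0\le s\le(\log q)/D$, $0\le m\le(\log q)/C$. At each grid point, use Proposition~\ref{prop:main} to find a test channel with $J\le L+\varepsilon/4$. Repeating each run logarithmically often and keeping the best result controls the total failure probability. Add the test channel that sends a zero-distortion reconstruction and uses a zero-cost action. Its rate is at most $\log q$.

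Let $(R_i,D_i,C_i)$ be the resulting triples of rate, distortion and cost. By linear programming duality, the least average rate of a mixture that meets the two constraints is
\[
\max_{s,m\ge0}\ \min_i\ \{R_i+s(D_i-D)+m(C_i-C)\}.
\]
Outside the box, the added channel makes the minimum negative. Inside it, round $(s,m)$ down to the grid. Since $L$ is non-decreasing, the minimum is at most $L(s,m)+\varepsilon-sD-mC\le R(D,C)+\varepsilon$. Finally, include the index of the mixture in $U$. By \eqref{eq:r2} and the concavity of $H(Y|A)$, the rate is at most the average rate.
\end{proof}

Shannon capacity never exceeds maximal leakage, and it can be much smaller. Bounding the capacity is still enough for polynomial time, although with a larger exponent.

\begin{proposition}\label{prop:cap}
If every $W_a$ has capacity at most $B$, then $L(s,m)$ can be computed to within $\varepsilon$, deterministically, in $\poly(m)\,n^{c(B,s,\varepsilon)}$ operations. The exponent depends only on $B$, $s$ and $\varepsilon$.
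\end{proposition}
\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

\section{Complexity Lower Bound}\label{sec:lb}
Randomized Gap-ETH \cite{dinur,mr} asserts that, for some positive constants, randomized algorithms need time exponential in the number of variables to distinguish satisfiable 3-CNF formulas of linear size from those in which every assignment violates a constant fraction of the clauses. The linear-size gap-preserving reductions of \cite{py} turn it into the following statement, which is all that we use.

\medskip\noindent\textbf{(H)} There are constants $\zeta\in(0,1)$, $c_0>0$ and $d_0$ with the following property. Given $\alpha\in(0,1]$ and a loopless multigraph with vertex set $\mathcal V$ and degrees in $[1,d_0]$, no bounded-error randomized algorithm with running time $O(2^{c_0|\mathcal V|})$ distinguishes the case where some cut contains at least a fraction $\alpha$ of the edges from the case where every cut contains at most a fraction $\alpha-\zeta$.
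\medskip

\begin{proposition}\label{prop:lb}
Assume (H). There are constants $c,\varepsilon_0,\Lambda_0>0$ such that the following holds for all fixed rational $s\ge1$, $\Lambda\ge\Lambda_0$ and $\varepsilon\in(0,\varepsilon_0]$. No bounded-error randomized algorithm with running time $O(n^{c\kappa})$ computes $L(s,0)$ to within $\varepsilon$ on all single-action instances with maximal leakage at most $\log\Lambda$ and rational data of $O(\log n)$ bits per entry.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lb}.
\end{proof}

\begin{rem}
Here time is measured on a Turing machine, and the constants in the two $O(\cdot)$ terms may depend on $s$, $\Lambda$ and $\varepsilon$. The bound matches the exponent in Proposition~\ref{prop:main}, including the change from $s^2$ to $s\log\Lambda$ at $s=\log\Lambda$. It also shows that the exponent in Proposition~\ref{prop:cap} must grow at least as fast as $e^B$ for small $\varepsilon$.
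\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Randomly Available Sensors}
Suppose that each of $M$ sensors reports $b$ bits about the source through an arbitrary channel. The action determines the probabilities with which the sensors respond, independently of $X$, and the decoder sees the identity and the report of one sensor. There are $q^{M2^b}$ strategies per action, whereas $\Lambda_a\le2^b$. For fixed $b$, $s$, $m$ and $\varepsilon$, the running time \eqref{eq:time} is polynomial in $M$ and in the other alphabet sizes.

\subsection{Quantized Measurements}
Let $\mathcal X$ be a finite subset of $[0,1]$. Under action $a$, the decoder observes a quantized version of $X$ plus Gaussian noise with standard deviation $\rho_a$. Integrating the upper envelope of the shifted noise densities gives $\Lambda_a\le1+1/(\rho_a\sqrt{2\pi})$ for every quantizer. Refining the quantizer therefore affects only the polynomial factor in \eqref{eq:time}.

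By contrast, an erasure channel with erasure probability $\theta$ has $\Lambda_a=\theta+(1-\theta)|\mathcal X|$. For the example in \cite{tspl}, where $\theta$ is small, strategy generation gives no gain over running \eqref{eq:ba} on all strategies.

\section{Conclusion}
At fixed multipliers and accuracy, the Lagrangian of action-dependent source coding can be minimized in polynomial time whenever the leakage of the side information is bounded. Under randomized Gap-ETH, the exponent has order $\Lambda s\min\{s,\log\Lambda\}/\varepsilon$ for large $\Lambda$ and small $\varepsilon$. The constants in our algorithm are large, and we have not studied its numerical performance. The best exponent under a bound on Shannon capacity remains open.

\appendices

\section{Proof of Proposition~\ref{prop:list}}\label{app:list}
Let $\varphi_a(\mu)=-H(\mu)+H(\mu W_a)+sB_a(\mu)+m\Delta(a)$, and let $\mu_u$ be the pmf of $X$ given $U=u$. If the maps $t_u$ attain the minima in \eqref{eq:B}, then \eqref{eq:r2} gives
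\begin{equation}\label{eq:post}
J=H(X)-H(Y|A)+\E\,\varphi_A(\mu_U).
\end{equation}
Round $j$ maximizes $\ip{v_{j,a}}\mu-\varphi_a(\mu)$ over $(a,\mu)$ to within $2\eta$. Average this objective over the pairs $(a_u,\mu_u)$ of an optimal test channel. Since $-\E\log r_j(Y|A)\ge H(Y|A)$, the maximum is at least $\ip{\lambda_j}p+H(p)-L$. Writing $Q_j=\mu_jW_{a_j}$, we obtain
\begin{equation}\label{eq:round}
H(p)+\varphi_{a_j}(\mu_j)+\ip{Q_j}{\log r_j(\cdot|a_j)}+\ip{\lambda_j}{p-\mu_j}\le L+2\eta.
\end{equation}

Consider the joint pmf in which $U$ is uniform on $[1,N]$, $X\sim\mu_U$, and $U$ carries the strategy $(a_U,t_U)$. We mark its quantities with a bar. Thus its source pmf is $\bar p=N^{-1}\sum_j\mu_j$ and its Lagrangian is $\bar J\ge0$. Put $b=(n+s+m)/\eta\ge15$, so that $N=\lceil b^8\rceil$.

We sum the last two terms on the left of \eqref{eq:round} over $j$. Since $\lambda_j=\eta\sum_{i<j}(p-\mu_i)$ and $\|p-\mu_j\|^2\le2$,
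\begin{equation}\label{eq:ogd}
\sum_j\ip{\lambda_j}{p-\mu_j}\ge\frac{\eta N^2}2\|p-\bar p\|^2-\eta N.
\end{equation}
Next, fix an action $a$ that is selected $c\ge1$ times, and let $c_y=\sum_{j:a_j=a}Q_j(y)$. Because $Q_j(y)\le1$, the numerators of the $r_j(y|a)$ contribute at least $\sum_y\int_0^{c_y}\log z\,dz=\sum_yc_y\log c_y-c$. The denominators contribute
\[
\sum_{i=0}^{c-1}\log(|\mathcal Y|+i)\le\int_0^c\log(n+z)\,dz\le c\log c-c+n+n\log(1+N).
\]
Subtracting and summing over the actions gives
\begin{equation}\label{eq:laplace}
\sum_j\ip{Q_j}{\log r_j(\cdot|a_j)}\ge-N\bar H(Y|A)-n^2(1+\log(1+N))\ge-N\bar H(Y|A)-\eta N.
\end{equation}
Averaging \eqref{eq:round} and using \eqref{eq:post}, \eqref{eq:ogd} and \eqref{eq:laplace}, we find
\begin{equation}\label{eq:avg}
\bar J-H(\bar p)+H(p)+\frac{\eta N}2\|p-\bar p\|^2\le L+4\eta.
\end{equation}
As $\bar J\ge0$ and $L+4\eta\le s+1$, the total variation distance $\delta$ between $p$ and $\bar p$ satisfies
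\[
\delta^2\le\frac n4\|p-\bar p\|^2\le\frac{n(s+1+\log n)}{2\eta N}\le b^{-6}.
\]

Now apply the test channel $P(j|x)=\mu_j(x)/(N\bar p(x))$ to the true source $p$, defining it arbitrarily where $\bar p(x)=0$. The resulting joint pmf is at distance $\delta$ from the barred one. By \eqref{eq:r2},
\[
J-H(X)=H(Y,U)-H(X,U)-H(Y,A)+H(A)+s\,\E\,d(X,\hat X)+m\,\E\,\Delta(A).
\]
Entropies of two pmfs on $M$ points at distance $\delta\le1/2$ differ by at most $\delta\log M+H_b(\delta)$ \cite{zhang}. Here $M\le nN\le b^{10}$. Hence $J(P)-H(p)$ exceeds $\bar J-H(\bar p)$ by at most
\[
4b^{-3}(1+13\log b)+b^{-2}\le1/b\le\eta .
\]
Together with \eqref{eq:avg}, this gives $J(P)\le L+5\eta=L+\varepsilon$.

\section{Proof of Lemma~\ref{lem:t}}\label{app:t}
Write $G=G_{t,Q}$ and $V(x,y)=s\,[d_t(x)-d(x,t(y))]$. Let $t^y$ be the constant map with value $t(y)$. Since $t$ is at least as good as each of these maps,
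\begin{equation}\label{eq:key}
\sum_{x,y}G(x)W(y|x)e^{V(x,y)}\le\sum_y\omega(y)\sum_xG(x)e^{V(x,y)}=\sum_y\omega(y)\frac{Z(t^y,Q)}{Z(t,Q)}\le\Lambda.
\end{equation}
For fixed $x$, regard $V$ as a random variable under $W(\cdot|x)$, with expectation $\E_x$. It has mean zero and $|V|\le s$. Its variance $w(x)$ is therefore at most $s^2$, and also
\[
w(x)\le s\,\E_x|V|=2s\,\E_x\max\{V,0\}\le2s\log(1+\E_xe^V).
\]
Since $K\ge4s$, Jensen's inequality and \eqref{eq:key} yield
\begin{equation}\label{eq:var}
\sum_xG(x)e^{2w(x)/K}\le\min\{e^{2s^2/K},(1+\Lambda)^{4s/K}\}\le e^{8s\sigma/K}\le1+\eta/20.
\end{equation}

The candidate is $\hat\mu\propto GF$, where $F(x)=\exp\{s\,d_t(x)-s\hat d(x)\}$. Let $\psi(z)=z\log z-z+1\ge0$. We bound $\E\,\psi(F(x))$ for a fixed $x$.

Each index is accepted with probability $1/\Lambda_a$. Given the set of accepted indices, their outputs are independent with pmf $W(\cdot|x)$. The expected number accepted is at least $2K$. By the Chernoff bound, fewer than $K$ are accepted with probability at most $e^{-K/4}\le\eta/50$, and in that case $\psi(F(x))=1$.

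Otherwise $F(x)=e^\xi$, where $\xi$ is the average of $K$ independent copies of $V$. We have $\E e^\xi\ge1$. Also, $|e^z-1|\le2|z|$ and $e^z\le1+z+z^2$ for $|z|\le1$. Consequently
\[
\E\,\psi(e^\xi)\le\E\,\xi e^\xi=\E_x\big[V(e^{V/K}-1)\big]\big(\E_xe^{V/K}\big)^{K-1}\le\frac{2w(x)}Ke^{w(x)/K}\le e^{2w(x)/K}-1,
\]
where the last step is $z\le\sinh z$ for $z\ge0$.

By \eqref{eq:var}, the random variable $\Psi=\sum_xG(x)\psi(F(x))$ has mean at most $0.07\eta$. Thus $\Psi\le\eta/7$ with probability at least $1/2$. On this event, $\bar F=\sum_xG(x)F(x)$ satisfies $\psi(\bar F)\le\Psi<\psi(1/2)$ by convexity, so $\bar F>1/2$. The candidate is therefore defined, and
\[
\KL(\hat\mu\|G)=\frac{\Psi-\psi(\bar F)}{\bar F}\le\frac{2\eta}7\le\eta .
\]

\section{Proof of Proposition~\ref{prop:cap}}\label{app:cap}
The negative part of $\log(P/Q)$ has mean at most $1$ under $P$. Hence, for any pmfs $P,Q$ and any $\Gamma>0$,
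\begin{equation}\label{eq:tail}
P\{\log(P/Q)>\Gamma\}\le(\KL(P\|Q)+1)/\Gamma.
\end{equation}
The capacity of $W_a$ equals $\min_Q\max_x\KL(W_a(\cdot|x)\|Q)$, which is a convex program \cite{cb}. We can therefore find in polynomial time a pmf $Q_a$ with $\KL(W_a(\cdot|x)\|Q_a)\le B+1$ for all $x$.

Let $\gamma,\delta\in(0,1/2]$, and let $F$ indicate the event $W_A(Y|X)>e^{(B+2)/\delta}Q_A(Y)$. By \eqref{eq:tail}, $\Pr[F=1|X,A]\le\delta$. Define $Y'=Y$ if $F=0$, and let $Y'$ be a new erasure letter otherwise. The channels to $Y'$ have $\Lambda_a\le e^{(B+2)/\delta}+1$, and their capacities are at most $B+\log 2$.

Let $(Y_1,Y_2)$ be $(Y,Y')$ in either order, with optimal Lagrangians $L_1$ and $L_2$. Take $U$ optimal for $Y_1$. Then
\[
I(X;U|A)\le I(X;U|Y_1,A)+I(X;Y_1|A)\le s+B+1.
\]
Put $\Gamma=(s+B+2)/\gamma$. On the event $P(U|X,A)>e^\Gamma P(U|A)$, replace $U$ by a new letter $*_A$ that carries the same action and an arbitrary map $t$. Call the result $U'$. By \eqref{eq:tail}, the event has probability at most $\gamma$. As $U'$ is determined by $U$ and the indicator of this event, its Lagrangian for $Y_1$ is at most $L_1+H_b(\gamma)+s\gamma$.

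Let $\tilde Q_a$ be the equal mixture of $P_{U|A=a}$ and the point mass at $*_a$. Then $P(u'|x,a)\le2e^\Gamma\tilde Q_a(u')$ for all $u'$, which implies $I(X;U'|Y_2,A,F=1)\le\Gamma+1$. Moreover, $U'$ is independent of $(Y_1,Y_2,F)$ given $(X,A)$, and $Y_1=Y_2$ when $F=0$. Therefore
\begin{align*}
I(X;U'|Y_2,A)&\le H_b(\delta)+I(X;U'|Y_2,A,F)\\
&\le H_b(\delta)+I(X;U'|Y_1,A,F)+\delta(\Gamma+1)\\
&\le H_b(\delta)+I(X;U'|Y_1,A)+\delta(\Gamma+1).
\end{align*}
Replacing $Y_1$ by $Y_2$ changes the distortion by at most $\delta$, once the maps $t$ are extended arbitrarily to the erasure letter. By symmetry,
\[
|L_1-L_2|\le H_b(\gamma)+s\gamma+H_b(\delta)+\delta(\Gamma+1+s).
\]
Choose first $\gamma$ and then $\delta$, depending only on $(B,s,\varepsilon)$, so that this is at most $\varepsilon/2$. Then apply the deterministic part of Proposition~\ref{prop:main} to $Y'$ with total error $\varepsilon/2$.

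\section{Proof of Proposition~\ref{prop:lb}}\label{app:lb}
We build a Wyner-Ziv instance whose Lagrangian determines the maximum cut. Symbols introduced below are local to this appendix.

\subsection{Construction}
We may take $\zeta$ rational. Set $\gamma=\zeta/20$, $\varepsilon_0=\zeta\gamma^2/640$ and $\Lambda_0=\max\{2^{10},8/\gamma,18/c_0\}$. Choose a rational $\delta\in[\gamma\sigma/(2s),\gamma\sigma/s]$ and let
\[
\beta=\frac{s\delta}4,\qquad h=\Big\lfloor\frac{\zeta\beta^2}{10\varepsilon}\Big\rfloor,\qquad \Theta=\frac{\beta^2}h,\qquad k=\Big\lfloor\frac{\Lambda h}\delta\Big\rfloor,\qquad K=\Big\lfloor\frac\Lambda2\Big\rfloor.
\]
Since $\beta\ge\gamma\sigma/8$ and $\varepsilon\le\varepsilon_0$, we have $h\ge1$ and
\begin{equation}\label{eq:par}
\frac{10\varepsilon}\zeta\le\Theta\le\gamma,\qquad\frac\beta h\le\frac\gamma4,\qquad\frac hk\le\frac1\Lambda,\qquad k\ge c_1\kappa,\quad\text{where }c_1=\frac{\zeta\gamma}{1280}.
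\end{equation}

Assign the vertices independently and uniformly to blocks $\mathcal V_1,\dots,\mathcal V_k$. The degrees are bounded and $k$ is fixed, so Chebyshev's inequality gives two properties with probability tending to one as $|\mathcal V|\to\infty$. First, every block has at most $2|\mathcal V|/k$ vertices. Second, for all $j,j'$, a uniformly chosen and uniformly oriented edge goes from $\mathcal V_j$ to $\mathcal V_{j'}$ with probability in $[1/(2k^2),2/k^2]$. Assume both. An endpoint then lies in a given block with probability at most $2/k$, and with probability at most $4/k$ given the block of the other endpoint.

The source is $X=(\pi,Z)$. Here $\pi=(\pi_1,\pi_2)$ is uniform on $[1,K]^2$, and $Z$ is an independent sequence of $h$ independent uniform oriented edges $(b_i,b_i')$. Call an edge \emph{clean} if neither of its endpoints shares a block with any of the other $2h-1$ endpoints. Given the block of one of its endpoints, an edge fails to be clean with probability at most $8h/k\le8/\Lambda$.

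The side information uses an independent mode $S$. For $S\in\{1,2\}$, each of probability $(1-\delta)/2$, let $Y=(S,\pi_S)$. In mode $S=3$, of probability $\delta$, choose one of the $2h$ endpoints uniformly. If its edge is clean, output $Y=(3,j)$, where $j$ is its block. Otherwise output $Y=(4,\pi_1)$. Thus $S$ is a function of $Y$, and
\[
\sum_y\max_xW(y|x)\le K+k\delta/(2h)\le\Lambda.
\]

There are two kinds of reconstruction. A \emph{guess} names $\pi_1$ or $\pi_2$ and a value for it. It has distortion $0$ if it is correct, and $1$ otherwise. A \emph{labeling} names a block $j$ and a map $\tau:\mathcal V_j\to\{\pm1\}$. If $\mathcal V_j$ contains the tail $b_i$ of a clean edge, the distortion is $(1-\tau(b_i))/4$. If it contains the head $b_i'$ of a clean edge, the distortion is $(1+\tau(b_i'))/4$. Otherwise the distortion is $1$. A reconstruction is \emph{valid} for $x$ if its distortion is less than $1$.

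For $\tau:\mathcal V\to\{\pm1\}$, the \emph{honest decoder} answers $(3,j)$ with the restriction of $\tau$ to $\mathcal V_j$, and answers any other output with the correct guess that the output reveals. Put
\[
g_\tau(Z)=\frac1h\sum_{i\text{ clean}}\frac{\tau(b_i)-\tau(b_i')}2,\qquad L_0=\beta\Pr[\text{edge 1 is clean}].
\]
If each $u$ carries an honest decoder $\tau_u$, then averaging over the side information gives
\begin{equation}\label{eq:honest}
s\,\E\,d(X,\hat X)=L_0-\beta\,\E\,g_{\tau_U}(Z).
\end{equation}
Given the unoriented edges, $hg_\tau$ is a sum of independent uniform signs, one for each clean edge cut by $\tau$.

\subsection{Graphs with a Large Cut}
Suppose that $\tau$ cuts a fraction at least $\alpha$ of the edges. Then $\E g_\tau^2\ge(\alpha-8/\Lambda)/h$ and $\E g_\tau^4\le3/h^2$. Let $U\in\{\pm1\}$ have $P(u|x)\propto e^{u\beta g_\tau(z)}$, and let $u$ carry the honest decoder $u\tau$. Comparison with the uniform pmf on $\{\pm1\}$ gives
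\[
I(X;U|Y)\le I(X;U)\le\E[U\beta g_\tau-\log\cosh(\beta g_\tau)].
\]
Using \eqref{eq:honest}, \eqref{eq:par} and $\log\cosh z\ge z^2/2-z^4/12$, we obtain
\begin{equation}\label{eq:yes}
L\le L_0-\frac\Theta2\Big(\alpha-\frac8\Lambda-\frac\Theta2\Big)\le L_0-\frac\Theta2(\alpha-2\gamma).
\end{equation}

\subsection{Graphs without a Large Cut}
Suppose that every cut contains at most a fraction $\alpha-\zeta$ of the edges, and take any test channel. Define $\tau_u$ on $\mathcal V_j$ to agree with $t_u(3,j)$ if the latter is a labeling of block $j$, and to be $+1$ otherwise. We compare $t_u$ with the honest decoder $\tau_u$. On outputs not of the form $(3,j)$, the honest distortion is zero.

Consider $y=(3,j)$, and suppose that $t_u(y)$ is a guess or a labeling of another block. Given only $Y=y$, this fixed reconstruction is valid with probability at most
\[
\max\Big\{\frac1K,\frac{4h/k}{1-8/\Lambda}\Big\}\le\frac8\Lambda.
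\]
If it is valid with probability at most $1/2$ given $(U,Y)=(u,y)$, then its conditional distortion is at least $1/2$, and the honest decoder is no worse. Otherwise call $(u,y)$ \emph{bad}. For a bad pair, data processing and $\Lambda\ge2^{10}$ give
\[
\KL(P_{X|u,y}\|P_{X|y})\ge\tfrac12\log(\Lambda/8)-\log2\ge\tfrac14\log\Lambda.
\]
Bad pairs thus have total probability at most
\[
\frac{4\delta}{\log\Lambda}I(X;U|Y,S=3)\le\frac{4\delta}{\log\Lambda}I(X;U).
\]
On them the honest decoder loses at most $1/2$. Since $s\delta\le\gamma\log\Lambda$, it follows from \eqref{eq:honest} that
\begin{equation}\label{eq:cheat}
s\,\E\,d(X,\hat X)\ge L_0-\beta\,\E\,g_{\tau_U}(Z)-2\gamma I(X;U).
\end{equation}

For the rate, keep only the modes $S=1,2$. The independence of $\pi_1$ and $\pi_2$ gives
\[
I(X;U|Y)\ge\frac{1-\delta}2\big[I(X;U|\pi_1)+I(X;U|\pi_2)\big]\ge(1-\gamma)\big[\tfrac12I(\pi;U)+I(Z;U|\pi)\big].
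\]
Also, $I(X;U)=I(\pi;U)+I(Z;U|\pi)$ and $I(Z;U|\pi)\ge I(Z;U)$. Combining these facts with \eqref{eq:cheat}, and setting $\beta'=\beta/(1-3\gamma)$, we get
\[
J\ge L_0+(1-3\gamma)\big[I(Z;U)-\beta'\,\E\,g_{\tau_U}(Z)\big]\ge L_0-(1-3\gamma)\max_\tau\log\E\,e^{\beta'g_\tau(Z)}.
\]
The second inequality is the Gibbs variational principle, applied for each $u$.

Averaging over the orientations and then dropping the requirement that the edges be clean gives
\[
\E\,e^{\beta'g_\tau}\le\big[1+(\alpha-\zeta)(\cosh(\beta'/h)-1)\big]^h.
\]
Now $\beta'/h\le\gamma$, and $\cosh z-1\le(1+z^2)z^2/2$ for $|z|\le1$. Therefore
\begin{equation}\label{eq:no}
L\ge L_0-\frac\Theta2(\alpha-\zeta)\frac{1+\gamma^2}{1-3\gamma}\ge L_0-\frac\Theta2(\alpha-\zeta+5\gamma).
\end{equation}

\subsection{Size of the Instance}
The bounds \eqref{eq:yes} and \eqref{eq:no} differ by $\frac\Theta2(\zeta-7\gamma)>2\varepsilon$. An $\varepsilon$-approximation of $L$ thus distinguishes the two cases of (H).

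The parameters are fixed, so $|\mathcal X|$ is polynomial in $|\mathcal V|$, $|\mathcal Y|$ is constant, and $q\le2K+k2^{2|\mathcal V|/k}$. For large graphs we may take $n=\lfloor2^{3|\mathcal V|/k}\rfloor$. The instance and $L_0$ can be written down in time $O(n^3)$, which is $O(2^{c_0|\mathcal V|/2})$ because $k\ge\Lambda_0$. With $c=c_0c_1/6$, an algorithm running in time $O(n^{c\kappa})$ also takes time $O(2^{c_0|\mathcal V|/2})$, by \eqref{eq:par}. This contradicts (H).

\end{document}
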